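# Arbitrarily Slow Polynomial Rates in Digital Twin Calibration: Exact Exponents for a One-Parameter Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Actor-Simulator of Zheng, Xie, Ryzhov and Choy calibrates a digital twin by always running the experiment with the greatest estimated uncertainty. Its convergence rate is stated in terms of a tail constant that was left undetermined. We find the exact exponents of both for the computable version of the algorithm on a one-parameter twin with Gaussian noise, where the unknown is the location of a known response curve. We assume an identifying pilot design, a nondegenerate curve, and a parameter range that contains the false values which their own experiments confirm. The estimate is then strongly consistent and asymptotically normal. Yet the expected optimality gap after $n$ experiments is $n^{-\min\{1,\theta\}+o(1)}$, where $\theta$ is an explicit function of one ratio of slopes. The exponent can be arbitrarily close to zero, even when every admissible policy satisfies the original regularity conditions, while random actions achieve $O(1/n)$. Adding a large multiple of $\log n$ prescheduled experiments restores $O(1/n)$. Adding $o(\log n)$ leaves the exponents unchanged.

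## 1 Introduction

A cell culture has an operating point, such as a temperature or a pH, at which its yield is highest. Experiments are expensive, so it is natural to let a digital twin decide which one to run next. This creates a feedback loop. A wrong model may ask for exactly the experiment that fails to expose it.

Zheng et al. (2025) study this kind of calibration through their Actor-Simulator algorithm. They bound the expected calibration loss by $\psi(n)=\max\{M_{n,\delta}/\sqrt n,\delta\}$ and the optimality gap by $O(\sqrt{\psi(n)})$ (their Theorems 1 and 5). Here $M_{n,\delta}$ is a tail constant at confidence level $1-\delta$, which they leave undetermined. In each special case in their Table 1, it grows at most logarithmically in $1/\delta$. This suggests that their result might be improved to a fixed polynomial rate.

We show that, for the computable version of the algorithm, no such improvement follows from their conditions. The obstruction appears already in locating the peak of a known curve. The algorithm experiments on a steep flank of the fitted curve. If the true curve has the same height at that action, the experiment confirms the fit, even when the fitted peak is far from the true one. The only new evidence against the fit comes from small fluctuations of the action, and it accumulates like $\log n$. That is enough to escape with probability one, but the escape time has a polynomial tail.

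Let $\kappa$ be the ratio of the true slope to the fitted slope at the most misleading such action. The tail exponent is
$$
\theta(\kappa)=\begin{cases}\dfrac12-\kappa, & -1\le\kappa\le \dfrac13,\\[2mm] \dfrac{(1-\kappa)^2}{8\kappa}, & \dfrac13\le\kappa<1.\end{cases}\tag{1}
$$

Our contributions concern the one-parameter Gaussian twin of Section 3, under Assumption 1.

1. We prove strong consistency and asymptotic normality, although the limiting experiment does not identify the parameter.
2. We prove matching upper and lower bounds. The error probability is $n^{-\theta+o(1)}$, the expected gap is $n^{-\min\{1,\theta\}+o(1)}$, and the best tail constant is $\delta^{-1/(2\theta)+o(1)}$.
3. We show that the fault lies in the data. No policy computed from them has a better exponent than $\theta$ at both the true parameter and the most misleading false one.
4. We show that $\log n$ is the order of the number of prescheduled experiments needed to repair the rate.
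5. We construct twins with $\theta$ arbitrarily small in which every admissible policy satisfies the regularity conditions of Zheng et al.

Section 2 discusses earlier work. Sections 3 and 4 define the twin and reduce the algorithm to a scalar recursion. Section 5 states the rates, Section 6 gives examples, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Related Work

**Model-Based Reinforcement Learning.** Lee et al. (2024) obtain excess cost of order $1/n$ with high probability for smooth nonlinear systems. Their method spends a fixed fraction of its budget on a policy that identifies the parameter. Hu et al. (2021) and Wang et al. (2026) convert estimation rates into fast policy rates under margin or growth conditions. Choy and Xie (2026) develop uncertainty-driven calibration for multiscale bioprocess models. Our question is which estimation rate the greedy rule itself produces.

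**Sequential Design for Nonlinear Models.** With one parameter and a constant weight, the calibration rule is the adaptive Wynn algorithm, and our theorems cover that case too. The closest results are those of Pronzato (2010) and Freise et al. (2019). They prove consistency and asymptotic normality under *saturated identifiability*. For one parameter, this means that every single experiment identifies it, which fails for a peaked curve. We obtain both conclusions for our model without that condition, and we determine what its absence costs.

**Incomplete Learning and Heavy Tails.** Adaptive procedures can converge to self-confirming false values (Borkar and Varaiya, 1979; Keskin and Zeevi, 2018; Kaji et al., 2026). In our setting learning is complete, and the issue is its speed. Fan and Glynn (2021) show that regret-optimal bandit algorithms have polynomial regret tails. Like theirs, our lower bounds use a change of measure in the style of Lai and Robbins (1985).

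Three other ingredients have known origins. The logarithmic growth of the squared design fluctuations is due to Lai and Robbins (1979) for stochastic approximation. The counting in Lemma 3(a) is an eluder argument (Russo and Van Roy, 2013). The function (1) is the rate function of Florens-Landais and Pham (1999) for the drift estimator of an Ornstein–Uhlenbeck process with drift $-1/2$, evaluated at $-\kappa/2$. We do not use their theorem, because the global likelihood maximizer can jump between modes and must be controlled directly.

## 3 Overview and Problem Description

### 3.1 Markov Decision Process Formulation

The state $s\in\mathbb R$ is the latest yield and the action $a$ is a set point. The transition is
$$
s'=g(a-\beta)+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,1).\tag{2}
$$
The noise level $\sigma>0$ and the curve $g\in C^2(\mathbb R)$ are known. The curve has a unique global maximum at $0$, with $g''(0)<0$, and equals one constant outside a compact interval $\mathcal K$. The true parameter $\beta^\star$ lies in a compact interval $\mathbb B$. Actions lie in a compact interval $\mathcal A\supset\mathbb B+\mathcal K$. Zheng et al. also use Gaussian noise in their case study. Recording $\tanh s$ in place of $s$ makes the state bounded and changes nothing below.

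The reward $r(s)$ is nonnegative, bounded and strictly increasing, and the discount factor is $\gamma\in(0,1)$. The law of the initial state does not depend on $\beta$. For a fixed $\nu\in[0,1)$, the class $\Pi_\nu$ consists of the stationary policies that act uniformly at random with probability $\nu$ and are otherwise unrestricted. Thus $\Pi_0$ contains all stationary policies.

Let $\pi_\beta\in\Pi_\nu$ play $a=\beta$ whenever it is free to choose, and put $\bar r(y)=\mathbb E\,r(y+\sigma\epsilon)$. Since $\bar r'>0$, the policy $\pi_\beta$ is optimal under $\beta$. Write $\Delta(\pi;\beta)$ for the loss in expected discounted reward from using $\pi$ instead. Then, uniformly on $\mathbb B$,
$$
\Delta(\pi_\beta;\beta^\star)=\frac{\gamma(1-\nu)}{1-\gamma}\Big[\bar r(g(0))-\bar r(g(\beta-\beta^\star))\Big]\asymp(\beta-\beta^\star)^2.\tag{3}
$$

Let $\mathcal L$ be the expected log-likelihood under any fixed policy with a positive uniform component. The calibration loss is
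$$
\mathcal L(\beta^\star)-\mathcal L(\beta)=\frac{\mathbb E\,[g(a-\beta)-g(a-\beta^\star)]^2}{2\sigma^2}\asymp(\beta-\beta^\star)^2.\tag{4}
$$

### 3.2 Framework for Calibration and Optimization

Experiment $i$ applies an action $a_i$ and returns a yield $s_i$. After $n$ experiments, the Actor-Simulator takes three steps.

1. It computes a maximum likelihood estimate $\hat\beta_n\in\mathbb B$.
2. It finds the optimal policy $\hat\pi_n\in\Pi_\nu$ of the fitted twin with reward $r-\lambda\hat u(\cdot;\hat\beta_n,\hat\pi_{n-1})$, where $\lambda\ge0$.
3. It chooses $a_{n+1}\in\mathcal A$ to maximize $\hat u(s_n,\cdot;\hat\beta_n,\hat\pi_n)$.

The exact uncertainty function of Zheng et al. depends on $\beta^\star$. We study the computable version from their Section 4.2,
$$
\hat u^2=\hat w\,\mathrm{Tr}(\mathcal I\,\hat\Sigma),\qquad \hat w=2\Big(1+\log\mathbb E\big[e^{V^{\pi}(s')^2}\mid s,a\big]\Big).
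$$
The value function $V^\pi$, the expectation and the Fisher information $\mathcal I$ are those of the fitted twin. Here the covariance estimate $\hat\Sigma$ is a scalar, and we allow any positive value.

A deterministic set $\mathcal E$ of experiments is *scheduled*, meaning that their actions are fixed in advance. It includes a *pilot* $1,\dots,n_0$ for which $\beta\mapsto(g(a_i-\beta))_{i\le n_0}$ is injective on $\mathbb B$. Any sufficiently fine grid is such a pilot. All other experiments follow step 3.

## 4 The Actor-Simulator on the Set-Point Twin

### 4.1 Policy Optimization and Calibration

**Lemma 1.** *There is a constant $z_0$ with $g'(z_0)\neq0$ such that, with a fixed tie-breaking rule, $\hat\pi_n=\pi_{\hat\beta_n}$ for $n\ge n_0$, and $a_{n+1}=\hat\beta_n+z_0$ for $n+1\notin\mathcal E$.*

*Proof.* We have $\mathcal I=g'(a-\hat\beta_n)^2/\sigma^2$. So the penalty is nonnegative, does not depend on $s$, and vanishes at $a=\hat\beta_n$. That action also uniquely maximizes the expected next reward. Hence $\hat\pi_n=\pi_{\hat\beta_n}$.

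In the fitted twin this policy has value $r(s)+v_0$, where
$$
v_0=\frac{\gamma}{1-\gamma}\Big[(1-\nu)\bar r(g(0))+\frac{\nu}{|\mathcal A|}\int_{\mathcal A}\bar r(g(a-\hat\beta_n))\,da\Big].
$$
This does not depend on $\hat\beta_n$, because $\mathcal A\supset\mathbb B+\mathcal K$. Put $W(y)=2\big(1+\log\mathbb E\,e^{(r(y+\sigma\epsilon)+v_0)^2}\big)$. Step 3 maximizes $W(g(z))g'(z)^2$ over $z=a-\hat\beta_n$. Let $z_0$ be a fixed maximizer. ∎

### 4.2 Aliases and Regularity Conditions

Define
$$
Z=\{z:g(z_0+z)=g(z_0)\},\qquad Z^*=Z\setminus\{0\},\qquad k_z=\frac{g'(z_0+z)}{g'(z_0)}.
$$
We call $\beta^\star+z$, for $z\in Z^*$, an *alias*. The experiment designed for an alias has exactly the mean that the alias predicts. The maximality of $z_0$ gives $|k_z|\le1$ on $Z$.

**Assumption 1.**

- (a) $Z^*$ is finite and nonempty, and $k_z\notin\{0,1\}$ for $z\in Z^*$.
- (b) $z+z'\notin Z$ for all $z,z'\in Z^*$.
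- (c) $\beta^\star+Z$ lies in the interior of $\mathbb B$.

Let $\kappa=\max_{z\in Z^*}k_z$, attained at $z^\dagger$. Put $\beta^\dagger=\beta^\star+z^\dagger$ and $\theta=\theta(\kappa)$.

## 5 Convergence Analysis

Probabilities are under $\beta^\star$ unless a subscript says otherwise. We first show that the algorithm always escapes from the aliases.

**Theorem 1.** *Let Assumption 1 hold and let $|\mathcal E\cap[1,n]|=o(\log n)$. For every $\zeta\in(0,1/2)$,*
$$
\mathbb P\big(|\hat\beta_t-\beta^\star|>t^{-\zeta}\text{ for some }t\ge n\big)\le n^{-\theta+o(1)}.
$$
*Moreover, $\hat\beta_n\to\beta^\star$ almost surely, and $\sqrt n(\hat\beta_n-\beta^\star)\xrightarrow{d}\mathcal N(0,\sigma^2/g'(z_0)^2)$.*

The proof is in Appendix A. The last two conclusions are the properties of the estimator on which Zheng et al. base their analysis (their Lemma 1). The next result, proved in Appendix B, shows that the exponent is exact.

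**Theorem 2.** *Under the conditions of Theorem 1, for every $\rho>0$,*
$$
\mathbb P\big(|\hat\beta_n-\beta^\dagger|\le\rho\big)\ge n^{-\theta-o(1)}.
$$
*Furthermore, any policies $\tilde\pi_n\in\Pi_\nu$ computed from the algorithm's first $n$ experiments satisfy*
$$
\max_{\beta\in\{\beta^\star,\beta^\dagger\}}\mathbb E_\beta\,\Delta(\tilde\pi_n;\beta)\ge n^{-\theta-o(1)}.
$$

The proof also explains the two branches of (1). Near $\beta^\dagger$, the fitted curve has relative slope $1$ and the true curve has relative slope $\kappa$. The noise can imitate a slope $1-\alpha$ up to time $n$ at a probability cost with exponent $(1-\kappa-\alpha)^2/(2-4\alpha)$. The alias keeps the larger likelihood if $1-\alpha$ is closer to $1$ than to $\kappa$. The cheapest imitation meets this constraint when $\kappa<1/3$. Otherwise the constraint binds.

Combining the two theorems gives the rates (Appendix C).

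**Theorem 3.** *Under the conditions of Theorem 1:*

- *(a) For $0<\rho<|z^\dagger|$, both $\mathbb P(|\hat\beta_n-\beta^\star|>\rho)$ and $\mathbb P(\sup_{t\ge n}|\hat\beta_t-\beta^\star|>\rho)$ equal $n^{-\theta+o(1)}$.*
- *(b) Both $\mathbb E\,\Delta(\hat\pi_n;\beta^\star)$ and $\mathbb E[\mathcal L(\beta^\star)-\mathcal L(\hat\beta_n)]$ equal $n^{-\min\{1,\theta\}+o(1)}$.*
- *(c) The least $M_\delta$ with $\sup_n\mathbb P\big(\sqrt n\,|\mathcal L(\hat\beta_n)-\mathcal L(\beta^\star)|>M_\delta\big)\le\delta$ satisfies $M_\delta=\delta^{-1/(2\theta)+o(1)}$ as $\delta\to0$.*

When $\theta<1$, part (a) implies that the number of experiments needed for the estimate to settle has infinite mean.

Finally we consider other calibration rules. A polynomial lower bound holds for every rule that tracks the same target action as closely, up to a constant. A small amount of scheduled experimentation avoids the slow rate. The proof is in Appendix D.

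**Theorem 4.** *Let Assumption 1 hold.*

*(a) Consider any procedure for choosing experiments and policies. Suppose that under $\beta^\dagger$, with positive probability, its gap tends to zero, $a_n\to\beta^\dagger+z_0$, and*
$$
\limsup_{n\to\infty}\frac{g'(z_0)^2}{\sigma^2\log n}\sum_{i\le n}(a_i-\beta^\dagger-z_0)^2\le K.
$$
*Then its expected gap under $\beta^\star$ is at least $n^{-K(1-\kappa)^2/2-o(1)}$.*

*(b) There is a constant $K_0$, not depending on $\beta^\star$, with the following property. Suppose that, for all large $n$, the set $\mathcal E\cap[1,n]$ has size $O(\log n)$ and contains at least $K_0\log n$ copies of the pilot. Then the Actor-Simulator has expected gap $O(1/n)$.*

*(c) With independent uniform actions, $\pi_{\hat\beta_n}$ has expected gap $O(1/n)$.*

## 6 Examples

### 6.1 One Peak

Suppose that $g$ rises to its peak and then falls, with nonzero slope at every intermediate height. Then $Z^*$ is a single point, $\kappa\in[-1,0)$, and Assumption 1(a,b) holds automatically. Under the remaining conditions of Theorem 1, the expected gap is
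$$
n^{-\min\{1,\;1/2+|\kappa|\}+o(1)}.
$$
So the Actor-Simulator is polynomially slower than random actions whenever, at the sampled height, one flank is more than twice as steep as the other.

### 6.2 Two Peaks and the Range of Exponents

A second, lower peak can make $\kappa$ positive. The values $\kappa=1/3$, $1/2$ and $9/10$ give expected gaps with exponents $1/6$, $1/16$ and $1/720$. The following result, proved in Appendix E, shows that all of these occur in regular models.

**Theorem 5.** *For every $\kappa\in(-1,1)\setminus\{0\}$, there are a twin (2) with smooth $g$, a discount factor and a number $\nu\in(0,1)$ such that Assumption 1 holds with this $\kappa$. Under every policy in $\Pi_\nu$, the process is uniformly ergodic, the log-likelihood and its first two derivatives have integrable envelopes, and $\mathcal L''<0$ throughout $\mathbb B$.*

These properties give Assumption 1 of Zheng et al. for the stationary process of each admissible policy. The slow rate is possible because the calibration step is not restricted to admissible policies. Its limiting experiment has positive Fisher information but does not identify the parameter.

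## 7 Conclusions

On a one-parameter Gaussian twin, the computable Actor-Simulator can be consistent and asymptotically normal while its expected gap decays with an arbitrarily small exponent. This does not contradict the rate bound of Zheng et al. It shows that the unspecified constant in that bound can grow like any large power of $1/\delta$. A fixed polynomial rate therefore needs a further condition on the calibration experiments themselves. In our model, logarithmically many identifying experiments suffice.

The results are asymptotic and are driven by rare runs. The factor $n^{o(1)}$ includes the probability of first reaching an alias, which is small when the pilot is accurate. We have not determined the exponents for several parameters.

## Appendix A. Proof of Theorem 1

Fix a reference point $\beta^\circ$ in the interior of $\mathbb B$. Put $\iota=g'(z_0)/\sigma$ and
$$
x_i=\iota(a_i-z_0-\beta^\circ),\quad y_i=\frac{s_i-g(z_0)}{\sigma},\quad b=\iota(\beta-\beta^\circ),\quad h(x)=\frac{g(z_0+x/\iota)-g(z_0)}{\sigma}.
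$$
Under parameter $b$, we have $y_i=h(x_i-b)+\epsilon_i$. The estimate $b_t$ minimizes
$$
Q_t(b)=\tfrac12\sum_{i\le t}(y_i-h(x_i-b))^2
$$
over a compact interval $B$, and $x_{t+1}=b_t$ for $t+1\notin\mathcal E$. The functions $h,h',h''$ are bounded. We keep the name $Z$ for the zero set of $h$, so that $h'(z)=k_z$ and $k_0=1$.

Put $D(x,b)=h(x-b)-h(x)$ and $e_i=y_i-h(x_i)$. Then
$$
Q_t(b)-Q_t(0)=\tfrac12\sum_{i\le t}D(x_i,b)^2-\sum_{i\le t}e_iD(x_i,b).\tag{5}
$$

The positive constants $C,c_0$ may change from line to line. We use two standard facts for predictable $f_i$.

- *Ville's inequality:* $\sum_{i\le t}(f_i\epsilon_i-f_i^2/2)$ ever reaches $u>0$ with probability at most $e^{-u}$.
- *The martingale strong law:* $\sum_{i\le t}f_i\epsilon_i=o(\sum_{i\le t}f_i^2)+O(1)$ almost surely.

### A.1 Supporting Lemmas

Let $\Psi$ consist of $D$ and the functions $(x,b)\mapsto h'(x-b)-k_z$ for $z\in Z$.

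**Lemma 2.** *Let $N\ge0$ and $u\ge1$. Given the first $N$ experiments, with probability at least $1-e^{-u}$, the following hold for all $t>N$, $b\in B$ and $\psi\in\Psi$:*
$$
\Big|\sum_{N<i\le t}\epsilon_i\psi(x_i,b)\Big|\le\frac18\sum_{N<i\le t}\psi(x_i,b)^2+C(u+\log t),
$$
$$
|\epsilon_t|+t^{-1/2}\Big|\sum_{N<i\le t}\epsilon_i\Big|\le C(u+\log t).
$$
*The constant depends only on $h$ and the length of $B$.*

*Proof.* The second bound follows from Gaussian tails and a union bound. For fixed $t,b,\psi$, apply Ville's inequality with $f_i=\pm\psi(x_i,b)/4$ at level $u+3\log t+C$. Take a union bound over $t$, over $\psi$, and over a grid of mesh $1/t$ in $B$. Each $\psi$ is bounded and Lipschitz in $b$, so moving to the nearest grid point changes both sides by $O(1+\max_{N<i\le t}|\epsilon_i|)$. ∎

Call the data *$\ell$-regular up to $n$* if $\ell\ge\max\{1,\log n,|\mathcal E\cap[1,n]|\}$ and, for all $t\le n$, $b\in B$ and $\psi\in\Psi$,
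$$
\Big|\sum_{i\le t}e_i\psi(x_i,b)\Big|\le\frac14\sum_{i\le t}\psi(x_i,b)^2+\ell,\qquad\Big|\sum_{i\le t}e_i\Big|\le\ell\sqrt t.
$$
Since $Q_t(b_t)\le Q_t(0)$, regularity and (5) give
$$
\sum_{i\le t}D(x_i,b_t)^2\le4\ell\qquad(n_0\le t\le n).\tag{6}
$$
We write $\tilde O(f)$ for a quantity bounded in absolute value by $C\ell^Cf$. In every application, $\ell$ is at most a constant times $\log^2n$.

Let $U_p=[p-\delta_0,p+\delta_0]$ for $p\in Z$. Choose $\delta_0$ so small that the following hold.

- (i) The $U_p$ are disjoint, and $U_p\subset\operatorname{int}B$ whenever $p\in\operatorname{int}B$.
- (ii) $|D(x,b)|\ge|b|/2$ on $U_0\times U_0$.
- (iii) For $p\in Z^*$, we have $|D|\ge c_0$ on $U_{p'}\times U_p$ for $p'\in Z\setminus\{p\}$, and on $U_p\times(-U_z)$ for $z\in Z^*$.
- (iv) For $p\in Z^*$ and $|u_1|,|u_2|,|u_3|\le\delta_0$, we have $\sum_{i<j}D(p+u_i,p+u_j)^2\ge c_0\sum_iu_i^2$.

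Condition (iii) is possible because $D(p',p)=h(p'-p)$ and $D(p,-z)=h(p+z)$ are nonzero by Assumption 1(b). For (iv), note that
$$
D(p+u,p+v)=(1-k_p)u-v+O(u^2+v^2).
$$
The three linear forms $(1-k_p)u_i-u_j$, $i<j$, are independent because $k_p\notin\{0,1\}$.

**Lemma 3.** *Suppose the data are $\ell$-regular up to $n$, and let $I_p=\{i\le n:i\notin\mathcal E,\ x_i\in U_p\}$.*

- *(a) All but $C\ell$ indices $i\le n$ lie in $\bigcup_pI_p$. If $j\in I_p$ with $p\ne0$, then all but $C\ell$ indices below $j$ lie in $I_p$.*
- *(b) $\sum_{i\in I_p}(x_i-p)^2\le C\ell^2$ for each $p\in Z$.*

*Proof.* (a) We have $D(b,b)=-h(b)$. So $B\setminus\bigcup_p\operatorname{int}U_p$ is covered by finitely many intervals $J$ with $|D|\ge c_0$ on $J\times J$. If $j\le n$ is the last unscheduled index with $x_j\in J$, then (6) at $t=j-1$ bounds the number of earlier visits to $J$ by $4\ell/c_0^2$. This proves the first claim. The second follows from the first, (iii), and (6) at $t=j-1$.

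(b) Let $p=0$. By (ii) and (6), the $(j+1)$-th element $i$ of $I_0$ has $x_i^2\le16\ell/j$. Now sum over $j$.

Let $p\ne0$. We may assume that $m=|I_p|\ge3$. Summing (iv) over the increasing triples in $I_p$, and then using (6), gives
$$
c_0\binom{m-1}{2}\sum_{i\in I_p}(x_i-p)^2\le(m-2)\sum_{i<j\text{ in }I_p}D(x_i,x_j)^2\le4\ell(m-2)(m-1).\qquad∎
$$

Say that the design is *centered at $p$ up to $t$* if $\sum_{i\le t}(x_i-p)^2\le C\ell^2$. For a given $p\in Z$, define
$$
R_t(c)=\sum_{i\le t}(y_i-h(x_i-c)),\qquad\omega_t=-R_t(p)/t,\qquad\omega_0=0.
$$

**Lemma 4.** *Suppose the data are $\ell$-regular up to $n\ge t$, and the design is centered at $p\in Z\cap\operatorname{int}B$ up to $t$. Let $z\in Z$ and $c=p-z$. In (a) and (c), let $t\ge n_0$.*

- *(a) $b_t$ is within $\tilde O(t^{-1/2})$ of the set $p-Z$.*
- *(b) $R_t(c)=\tilde O(\sqrt t)$. For $c+v\in B$, we have $Q_t'(c+v)=k_zR_t(c)+k_z^2tv+\tilde O(1)+O(tv^2)$.*
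- *(c) If $b_t\in U_p$, then $b_t-p=\omega_t+\tilde O(1/t)$.*
- *(d) $\sum_{i\le t}|D(x_i,c)-(k_z-k_p)\omega_{i-1}|=\tilde O(1)$.*

*Proof.* Put $u_i=x_i-p$.

(a) We have $D(x_i,b)=h(p-b)+O(|u_i|)$, so (6) gives $t\,h(p-b_t)^2=\tilde O(1)$. The zeros of $h$ are simple, so $|h|\ge c_0\operatorname{dist}(\cdot,Z)$ on $p-B$.

(b) We have $R_t(c)=\sum e_i+O(\sum|u_i|)$, and Cauchy–Schwarz gives the first claim. Let $b=c+v$ and $\psi_i=h'(x_i-b)-k_z=O(|u_i|+|v|)$. Then
$$
Q_t'(b)=k_z\sum(y_i-h(x_i-b))+\sum(e_i-D(x_i,b))\psi_i.
$$
In the first sum, use $h(x_i-b)=h(x_i-c)-k_zv+O(u_i^2+v^2)$. In the second, use regularity and $D(x_i,b)=O(|u_i|+|v|)$.

(c) The point of $p-Z$ nearest to $b_t$ is $p$, so $t(b_t-p)^2=\tilde O(1)$ by (a). Also $Q_t'(b_t)=0$. Apply (b) with $z=0$.

(d) The design is also centered up to each earlier time. If $i$ is unscheduled and $x_i\in U_p$, then $u_i=\omega_{i-1}+\tilde O(1/i)$ by (c), and $D(x_i,c)=(k_z-k_p)u_i+O(u_i^2)$. There are $\tilde O(1)$ other indices, and each contributes $\tilde O(1)$. ∎

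We also need an identity. The number $\omega_t$ is the running mean of $\xi_i=D(x_i,p)-e_i$. Squaring $\omega_i=\omega_{i-1}+(\xi_i-\omega_{i-1})/i$ gives
$$
i\omega_i^2-(i-1)\omega_{i-1}^2=2\omega_{i-1}\xi_i-\omega_{i-1}^2+(\xi_i-\omega_{i-1})^2/i.\tag{7}
$$

### A.2 Proof of the Main Result

Take $\beta^\circ=\beta^\star$, so that $e_i=\epsilon_i$ and $Z\subset\operatorname{int}B$. Fix $\eta\in(0,1/4)$, and put
$$
n_1=\lceil n^\eta\rceil,\qquad n_2=\lceil n^{1-2\eta}\rceil,\qquad n_3=\lceil n^{1-\eta}\rceil.
$$
Let $G$ be the event of Lemma 2 with $N=0$ and $u=2\log n$, intersected with the event
$$
\sum_{n_1<i\le n_2}(\epsilon_i^2-1)/i\ge-1.\tag{8}
$$
A Chernoff bound shows that (8) fails with probability at most $e^{-n_1/4}$. So $\mathbb P(G^c)=O(n^{-2})$, which is negligible because $\theta\le3/2$. On $G$, the data are $\ell$-regular up to $2n$ with $\ell=C\log n$. Throughout, $n$ is large.

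**Step 1: two types of error.** Suppose that $G$ holds and $|b_t|>|\iota|t^{-\zeta}$ for some $t\in[n,2n]$. We claim that there are $T\in[n/3,2n]$, $z\in Z^*$ and a pair
$$
(p,c)=(z,z)\quad\text{(type I)}\qquad\text{or}\qquad(p,c)=(0,-z)\quad\text{(type II)}
$$
such that the design is centered at $p$ up to $T$ and $|b_T-c|=\tilde O(n^{-1/2})$.

Apply Lemma 3 up to $2n$. If some $I_z$ with $z\ne0$ contains an index $j>n/2$, take $T=j-1$. Lemmas 3 and 4(a) then give type I.

Otherwise $I_0$ contains at least $n/3$ indices up to $t$. Apply the proof of Lemma 4(a) to these indices alone. It places $b_t$ within $\tilde O(n^{-1/2})$ of a point $-z$ with $z\in Z$, and our supposition forces $z\neq0$. By (iii) and (6), only $O(\ell)$ indices up to $t$ lie in the sets $I_p$ with $p\ne0$. Lemma 3 now gives type II with $T=t$.

**Step 2: a fixed competitor.** By Lemma 4(b), $Q_T'=\tilde O(\sqrt n)$ within distance $\tilde O(n^{-1/2})$ of $c$. So there is a deterministic grid of $\tilde O(1)$ points of $B$ in that range, one of which satisfies $Q_T(b)\le Q_T(b_T)+1\le Q_T(0)+1$.

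Fix the type, $z$, and a grid point $b$. It suffices to bound the probability of the event $F$ that $G$ holds and, for some $T\in[n/3,2n]$, the design is centered at $p$ up to $T$ and
$$
\Lambda_T:=\sum_{i\le T}(d_i\epsilon_i-d_i^2/2)\ge-1,\qquad d_i=D(x_i,b).
$$
On $F$, regularity gives $\sum_{i\le T}d_i^2\le4(\ell+1)$. Put $m=k_p$ and $k=k_{p-c}$. Thus $(m,k)=(k_z,1)$ in type I, and $(m,k)=(1,k_z)$ in type II.

**Step 3: estimates on a window.** Work on $F$, and let $A_t=\sum_{n_1<i\le t}\omega_{i-1}^2$. We have $\omega_i=\tilde O(i^{-1/2})$ and $d_i=D(x_i,c)+\tilde O(n^{-1/2})$. By Lemma 4(d), uniformly for $n_1\le t\le n_3$,
$$
\sum_{n_1<i\le t}d_i\omega_{i-1}=(k-m)A_t+o(1),\qquad\sum_{n_1<i\le t}d_i^2\ge(k-m)^2A_t-o(1).\tag{9}
$$
The error in the first relation is $\tilde O(n_1^{-1/2}+\sqrt{n_3/n})$. The second follows from the first by expanding $(d_i-(k-m)\omega_{i-1})^2\ge0$. Since $k\ne m$, we get $A_{n_3}=O(\log n)$.

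Define the stopping time
$$
t^*=n_3\wedge\min\{t\ge n_2:t\omega_t^2\le\sqrt{\log n}\}.
$$
On $F$ we have $t^*<n_3$, since otherwise $A_{n_3}\ge(\eta-o(1))(\log n)^{3/2}$.

Write $A=A_{t^*}$ and $M=\sum_{n_1<i\le t^*}\omega_{i-1}\epsilon_i$, and sum (7) over $n_1<i\le t^*$. The left side is at most $\sqrt{\log n}$. By Lemma 4(d), the first two terms on the right contribute $(1-2m)A-2M+o(1)$.

For the last term, write $\xi_i-\omega_{i-1}=f_i-\epsilon_i$ with $f_i=D(x_i,p)-\omega_{i-1}$. Lemmas 2 and 4 give $\sum_{n_1<i\le n_2}|f_i\epsilon_i|/i=o(1)$. By (8), the last term therefore contributes at least $(1-3\eta)\log n-O(1)$. Hence
$$
2M\ge(1-3\eta)\log n+(1-2m)A-O(\sqrt{\log n}).\tag{10}
$$

**Step 4: an exponential martingale.** For constants $\tau\in[0,1]$ and $q>0$, the sequence
$$
\phi_i=\tau d_i+q\,\omega_{i-1}\mathbf 1\{n_1<i\le t^*\}
$$
is predictable. On $F$, relations (9) and (10) give
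$$
\begin{aligned}
\sum_{i\le T}\Big(\phi_i\epsilon_i-\frac{\phi_i^2}{2}\Big)
&=\tau\Lambda_T+\frac{\tau(1-\tau)}2\sum_{i\le T}d_i^2+qM-\frac{q^2}2A-\tau q\sum_{n_1<i\le t^*}d_i\omega_{i-1}\\
&\ge\frac q2(1-3\eta)\log n+\frac H2A-O(\sqrt{\log n}),
\end{aligned}
$$
where $H=\tau(1-\tau)(k-m)^2+q(1-2m)-q^2-2\tau q(k-m)$.

Choose $q=2\theta(k_z)$. Let $\tau_0=0$ if $k_z\le1/3$, and let $\tau_0=(3k_z-1)/(4k_z)$ otherwise. Take $\tau=\tau_0$ in type I and $\tau=1-\tau_0$ in type II. In both types,
$$
H=\tau_0(1-\tau_0)(1-k_z)^2+q(1-2k_z)-q^2-2\tau_0q(1-k_z).
$$
If $k_z\le1/3$, then $q=1-2k_z$ and $H=0$. Otherwise $q=(1-k_z)^2/(4k_z)$, and
$$
4k_zH/q=(3k_z-1)(k_z+1)+4k_z(1-2k_z)-(1-k_z)^2-2(3k_z-1)(1-k_z)=0.
$$
Ville's inequality now gives $\mathbb P(F)\le n^{-(1-3\eta)\theta(k_z)+o(1)}$.

The function (1) is decreasing, so $\theta(k_z)\ge\theta$. Sum over the $\tilde O(1)$ choices in Step 2 and let $\eta\to0$. Then sum over the blocks $[2^jn,2^{j+1}n]$. This proves the tail bound, and strong consistency follows.

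**Step 5: normality.** By Lemma 2, almost surely the data are $C\log t$-regular up to $t$ for all $t\ge2$, with a random $C$. By consistency, each $U_p$ with $p\ne0$ receives finitely many unscheduled visits. Lemmas 3 and 4(c) give $b_t=-t^{-1}\sum_{i\le t}\epsilon_i+\tilde O(1/t)$ for large $t$. Hence $\sqrt t\,b_t\xrightarrow{d}\mathcal N(0,1)$. ∎

## Appendix B. Proof of Theorem 2

Use the coordinates of Appendix A with $\beta^\circ=\beta^\dagger$ and $p=0$. Then $\beta^\star$ has coordinate $-z^\dagger$, and $\omega_t=-t^{-1}\sum_{i\le t}e_i$. Fix
$$
-1\le\alpha<\min\{1/2,(1-\kappa)/2\}.
$$
Let $\mathbb P'$ be the law of the algorithm when it receives $y_i=h(x_i)+e_i$, where
$$
e_i=\epsilon_i-\alpha\,\omega_{i-1}\mathbf 1\{i>N\}
$$
and the $\epsilon_i$ are independent standard normal variables. Here we write $A_t=\sum_{i\le t}\omega_{i-1}^2$.

### B.1 Supporting Lemma

**Lemma 5.** *If $N$ is large enough, then with positive $\mathbb P'$-probability, as $t\to\infty$,*
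$$
t\omega_t^2=O(\log\log t),\qquad A_t\sim\frac{\log t}{1-2\alpha},\qquad b_t=\omega_t+O(t^{-1}\log^Ct).
$$

*Proof.* **Step 1: the residuals.** For $t>N$,
$$
t\omega_t=\Big(1+\frac{\alpha}{t-1}\Big)(t-1)\omega_{t-1}-\epsilon_t.\tag{11}
$$
Divide by $\prod_{j=N}^{t-1}(1+\alpha/j)\asymp t^\alpha$. The result is a sum of independent centered Gaussian variables with total variance of order $t^{1-2\alpha}$. The law of the iterated logarithm for Brownian motion gives the first claim almost surely.

The series $\sum(\epsilon_i^2-1)/i$ converges almost surely. So summing (7) with $\xi_i=-e_i$ gives
$$
t\omega_t^2=-(1-2\alpha)A_t-2\sum_{i\le t}\omega_{i-1}\epsilon_i+\log t+O(1).
$$
The martingale strong law now gives the second claim almost surely.

**Step 2: the design stays centered with positive probability.** The pilot satisfies $\sum_{i\le n_0}D(x_i,b)^2\ge c_0$ for $b\in B\setminus U_0$. By (5), if $e_1,\dots,e_N$ are small enough, then $\sum_{i\le N}|e_i|\le1$ and $b_t\in U_0$ for $n_0\le t\le N$. This has positive probability. Condition on any such start.

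Take $N\ge2$ with $\alpha^2/N\le(1-2\alpha)/2$. Induction in (11) gives $\mathbb E'(t\omega_t)^2\le2t/(1-2\alpha)$ for $t\ge N$. So $\sum_{i\ge N}\omega_i^2/\log^2i$ has mean bounded independently of $N$. With probability at least $3/4$, we therefore have
$$
\sum_{N<i\le t}\omega_{i-1}^2\le C\log^2t\qquad\text{for all }t>N.
$$

Intersect this event with the event of Lemma 2 for $u=2$, and use $|\alpha\omega\psi|\le\psi^2/8+2\omega^2$ and Cauchy–Schwarz. With positive probability, the data are then $C\log^2n$-regular up to $n$ for every $n\ge2$, where $C$ does not depend on $N$.

On this event, suppose that $j$ is the first unscheduled index with $x_j\in U_z$ for some $z\in Z^*$. Then $j>N$, while Lemma 3(a) gives $j-1\le C\log^2j$. For large $N$ this is impossible. By Lemma 3, the design is centered at $0$ up to every time.

**Step 3: the other modes lose.** Stay on this event. Let $z\in Z^*$ with $c=-z\in B$, and put $d_i=D(x_i,c)$. Lemma 4(d), applied on dyadic blocks, shows that
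$$
\sum_i|\omega_{i-1}|\,|d_i+(1-k_z)\omega_{i-1}|<\infty.
$$
As in (9), this gives
$$
\sum_{i\le t}d_i\omega_{i-1}=-(1-k_z)A_t+O(1),\qquad\sum_{i\le t}d_i^2\ge(1-k_z)^2A_t-O(1).
$$
By (5) and the martingale strong law, almost surely for large $t$,
$$
Q_t(c)-Q_t(0)\ge\Big[(1-k_z)\Big(\frac{1-k_z}{2}-\alpha\Big)-o(1)\Big]A_t\ge c_0\log t.
$$

Next, Lemma 4(d) and Step 1 give
$$
R_t(c)=-t\omega_t+(1-k_z)\sum_{i\le t}\omega_{i-1}+\tilde O(1)=O(\sqrt{t\log\log t}).
$$
For $v=\tilde O(t^{-1/2})$ with $c+v\in B$, integrating Lemma 4(b) yields
$$
Q_t(c+v)-Q_t(c)\ge-\frac{R_t(c)^2}{2t}-o(1)\ge-O(\log\log t).
$$
So for large $t$, no such point $c+v$ minimizes $Q_t$. Points $-z\notin B$ are at positive distance from $B$. Lemma 4(a) now gives $b_t\in U_0$ for large $t$, and Lemma 4(c) gives the last claim. ∎

### B.2 Proof of the Main Result

Let $f_i$ be the conditional mean of $y_i$ under $\beta$, minus its conditional mean under $\mathbb P'$. The likelihood ratio $L_n^\beta=d\mathbb P_\beta/d\mathbb P'$ of the first $n$ experiments satisfies, $\mathbb P'$-almost surely,
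$$
\log L_n^\beta=\sum_{i\le n}(f_i\epsilon_i-f_i^2/2)=-\big(\tfrac12+o(1)\big)\sum_{i\le n}f_i^2+O(1).\tag{12}
$$

Work on the event of Lemma 5. For $\beta=\beta^\star$ and large unscheduled $i$,
$$
f_i=D(x_i,-z^\dagger)+\alpha\omega_{i-1}=-(1-\kappa-\alpha)\omega_{i-1}+O(i^{-1}\log^Ci).
$$
The scheduled experiments contribute $o(\log n)$ to $\sum f_i^2$. Hence
$$
L_n^{\beta^\star}=n^{-\vartheta(\alpha)+o(1)},\qquad\vartheta(\alpha)=\frac{(1-\kappa-\alpha)^2}{2(1-2\alpha)}.
$$
For $\beta=\beta^\dagger$, we have $f_i=\alpha\omega_{i-1}$ when $i>N$. Since $\alpha<(1-\kappa)/2$ implies $\alpha^2\le(1-\kappa-\alpha)^2$, also $L_n^{\beta^\dagger}\ge n^{-\vartheta(\alpha)-o(1)}$.

For $\eta>0$, the events
$$
\Omega_n=\big\{|\hat\beta_n-\beta^\dagger|\le\rho,\ \min(L_n^{\beta^\star},L_n^{\beta^\dagger})\ge n^{-\vartheta(\alpha)-\eta}\big\}
$$
therefore satisfy $\liminf\mathbb P'(\Omega_n)>0$. So $\mathbb P_{\beta^\star}(\Omega_n)\ge c_0n^{-\vartheta(\alpha)-\eta}$ for large $n$.

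The first action of a policy has the same law under both parameters, and no action is close to both peaks. Hence
$$
\Delta(\pi;\beta^\star)+\Delta(\pi;\beta^\dagger)\ge c_0\qquad\text{for all }\pi\in\Pi_\nu.\tag{13}
$$
Integrating (13) over $\Omega_n$ shows that the two expected gaps of $\tilde\pi_n$ sum to at least $c_0n^{-\vartheta(\alpha)-\eta}$.

If $\kappa<1/3$, take $\alpha=\kappa$, which gives $\vartheta=1/2-\kappa$. If $\kappa\ge1/3$, let $\alpha\uparrow(1-\kappa)/2$, which gives $\vartheta\to(1-\kappa)^2/(8\kappa)$. Finally let $\eta\to0$. ∎

## Appendix C. Proof of Theorem 3

Part (a) follows directly from Theorems 1 and 2.

For (b), by (3) and (4) it suffices to estimate $\mathbb E(\hat\beta_n-\beta^\star)^2$. Theorem 1 bounds it above by $n^{-2\zeta}+n^{-\theta+o(1)}$ for every $\zeta<1/2$. It is at least $n^{-\theta-o(1)}$ by Theorem 2, and at least $c_0/n$ by asymptotic normality.

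For (c), let $X_n=\sqrt n\,|\mathcal L(\hat\beta_n)-\mathcal L(\beta^\star)|$, and let $M$ be large. By (4), $X_n>M$ requires both $n\ge c_0M^2$ and $|\hat\beta_n-\beta^\star|>n^{-1/4}$. Theorem 1 gives $\sup_n\mathbb P(X_n>M)\le M^{-2\theta+o(1)}$. Theorem 2 at $n=\lceil CM^2\rceil$ gives the matching lower bound. Inverting this relation proves (c). ∎

## Appendix D. Proof of Theorem 4

**(a)** Use the coordinates of Appendix B, with $\mathbb P'=\mathbb P_{\beta^\dagger}$. On the assumed event, $f_i=D(x_i,-z^\dagger)=(\kappa-1+o(1))x_i$. So (12) gives $L_n^{\beta^\star}\ge n^{-K(1-\kappa)^2/2-o(1)}$. On the same event, (13) keeps the gap under $\beta^\star$ bounded away from zero for large $n$. Change measure as in Appendix B.2.

**(b) and (c)** Take $\beta^\circ=\beta^\star$. In each case, we first show that with probability $1-O(1/n)$,
$$
\sum_{i\le n}D(x_i,b_n)^2\ge c_0nb_n^2.\tag{14}
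$$

In case (b), Lemma 2 with $u=\log n$ and (5) give $\sum_{i\le t}D(x_i,b_t)^2\le C\log n$ for all $n_0\le t\le n$. The constant does not depend on the schedule. If $t\ge n/2$ and $b_t\notin U_0$, the copies of the pilot alone contribute at least $c_0K_0\log(n/2)$ to this sum. By compactness, both constants are uniform in $\beta^\star$. So for large $K_0$, we have $b_t\in U_0$ for $n/2\le t\le n$. Then at least $n/3$ of the $x_i$ lie in $U_0$, and (ii) gives (14).

In case (c), partition $\mathcal A$ into finitely many short intervals. Except with exponentially small probability, each receives at least $c_0n$ actions. For $b\in U_0$, use an interval whose rescaled image lies in $U_0$, together with (ii). For $b\notin U_0$, use the interval containing the true peak, on which $|D(\cdot,b)|\ge c_0$. This gives (14).

Now let $Y(v)=\sum_{i\le n}\epsilon_ih'(x_i-v)$. By (5) and (14),
$$
\tfrac12c_0nb_n^2\le\sum_{i\le n}\epsilon_iD(x_i,b_n)\le|b_n|\sup_B|Y|.
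$$
Also $\sup_BY^2\le C\int_B(Y^2+Y'^2)$, and the right side has expectation $O(n)$. Hence $\mathbb E\,b_n^2=O(1/n)$, and (3) completes the proof. ∎

## Appendix E. Proof of Theorem 5

Fix $r$ and $\sigma$, and let $W$ be the weight of Lemma 1 with $v_0=1$. It is continuous, bounded and at least $2$. Put $\eta=(\sup W)^{-1/2}$.

**The main flank.** On $[-1,0]$, let $g$ increase smoothly from $0$ to $1$. Require $g'=\eta$ near $-1$, $g'>0$ on $[-1,0)$, $g'(0)=0$ and $g''(0)<0$. The maximum $\Phi$ of $W(g)g'^2$ on this interval is at least $2$, while $W(g)g'^2\le1$ wherever $|g'|\le\eta$. Fix a maximizer $z_0\in(-1,0)$.

**The other crossings.** Continue $g$ smoothly to the right of $0$, staying below height $1$ and ending at height $0$ with slope $-\eta$.

- If $\kappa<0$, let it decrease and cross the height $g(z_0)$ once, with slope $\kappa g'(z_0)$.
- If $\kappa>0$, let it cross that height transversally three times, at points $z_0+z_1<z_0+z_2<z_0+z_3$. Give the middle crossing slope $\kappa g'(z_0)$, and space the crossings so that $z_2>2z_1$ and $z_3>2z_2$.

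Keep $|g'|\le\eta$ on this part, except on a short stretch around the crossing with prescribed slope, where $|g'|\le\max\{\eta,|\kappa|g'(z_0)\}$. If the stretch is short enough, $W(g)g'^2<\Phi$ on it. So $z_0$ remains a maximizer, and Assumption 1(a,b) holds with the required $\kappa$. Choose $\mathbb B$ to satisfy Assumption 1(c).

**Concavity.** On both sides, attach straight ramps of length $T$ that descend outward with slope of magnitude $\eta$. Flatten them over unit length to a common constant, keeping $|g'|\le\eta$. Choose $\mathcal A\supset\mathbb B+\mathcal K$. Under uniform actions, integration by parts gives
$$
-\sigma^2|\mathcal A|\,\mathcal L''(\beta)=\int g'(a-\beta)g'(a-\beta^\star)\,da=2\eta^2T+O(1),
$$
uniformly on $\mathbb B$. Fix $T$ so that this is positive. Under a policy in $\Pi_\nu$, the value of $\mathcal L''$ differs from its value under uniform actions by $O(1-\nu)$. So $\mathcal L''<0$ for all these policies once $\nu$ is close to $1$.

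Now choose $\gamma\in(0,1)$ so that $v_0=1$, which makes $W$ the actual weight. The transition means are bounded, so every policy satisfies Doeblin's condition and is uniformly ergodic. The log-likelihood and its first two derivatives are bounded by $C(1+s'^2)$, which is integrable. ∎
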